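# A compactness proof of global convergence for limited-memory methods in quasi-product form

Claude

*Autonomous unpublished manuscript*

**Abstract:**
Vlček and Lukšan proved that four generalizations of the limited-memory BFGS method converge globally for uniformly convex functions with bounded Hessians, given a Wolfe line search and certain safeguards on the updates. A single short proof of their four theorems is given under the same assumptions. Every iteration matrix arises from the identity by a bounded number of continuous operations, which preserve positive definiteness and have parameters in a compact set. The iteration matrices therefore lie in one compact set of positive definite matrices. No formula for the inverse of an update is needed, nor any recurrence for traces, determinants or norms.

**Keywords:**
Unconstrained minimization, limited-memory methods, quasi-product form, global convergence, compactness.

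## 1 Introduction

This report gives a short proof of the global convergence theorems of Vlček and Lukšan [8, Theorems 5.1–5.4] for limited-memory (LM) variable metric (VM) methods.

The methods minimize $f:\mathcal R^N\to\mathcal R$ by steps $x_{k+1}=x_k+s_k$, $s_k=t_kd_k$, $d_k=-H_kg_k$. Here $g_k=\nabla f(x_k)$, and $H_k$ belongs to the set $\mathcal P$ of symmetric positive definite matrices. With $f_k=f(x_k)$, the stepsize $t_k>0$ obeys the Wolfe conditions

$$f_{k+1}-f_k\le\varepsilon_1t_kg_k^Td_k,\qquad g_{k+1}^Td_k\ge\varepsilon_2g_k^Td_k, \tag{1.1}$$

where $0<\varepsilon_1<1/2$ and $\varepsilon_1<\varepsilon_2<1$. We put $y_k=g_{k+1}-g_k$, $b_k=s_k^Ty_k$ and $B_k=H_k^{-1}$. The index $k$ is usually dropped, and $+$, $-$ stand for $k+1$, $k-1$. For $g\ne0$, the second condition gives

$$b\ge(1-\varepsilon_2)\,t\,g^THg>0. \tag{1.2}$$

The updates in all four methods are instances of

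$$U(A;u,v)=uu^T+(I-uv^T)A(I-vu^T). \tag{1.3}$$

The choice $u=s/\sqrt b$, $v=y/\sqrt b$ is the BFGS update, which underlies the LM BFGS method [6].

Convergence of that method was proved by Liu and Nocedal [3] through traces and determinants; see Li [2] for a recent dimension-free version of this technique. Shorter arguments with operator norms appear in Gower, Goldfarb and Richtárik [1, Lemma 1] and in Mannel, Aggrawal and Modersitzki [5, Lemma 4.1]. They use the BFGS formula for the inverse matrix. Lotfi et al. [4] estimate the eigenvalues of damped BFGS updates directly from the quasi-product form.

In BFGS updates $I-uv^T$ is a projection, which in general it is not for three of the four methods considered here. The proof in [8] therefore uses an inversion identity for a general rank-two correction. It derives trace inequalities for the update and for its inverse, and iterates both for each method. For one method, the result of one iteration must also be fed into the other.

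We replace all these matrix estimates by a compactness argument (Lemma 5.1), which we have not met in this setting before. A scalar inequality (Lemma 2.1) then allows all four methods to be treated together. The methods and assumptions are those of [8], and the elementary bounds on the vectors and on $\mu/\eta$ in Section 5 essentially follow that report. The positive definiteness of (1.3) is a classical observation, also made in [8]. The last step of the proof is the standard argument of Wolfe and Zoutendijk, see [7]. All of these steps are proved below.

Sections 2 and 3 bring the two families of updates to the form (1.3). Section 4 states the algorithms, and Section 5 proves convergence. The algorithms are unchanged, so we refer to [8] for numerical results.

## 2 Updates derived from the Broyden class

Let $h$ and $a>0$ stand for $Hy$ and $y^THy$, or for approximations of them. For a parameter $\eta>0$ put

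$$\omega=1+\eta\frac ab,\qquad \mu=\eta+(1-\eta)\frac ba,\qquad \alpha=\frac{\eta-\sqrt\mu}{\omega},\qquad \hat s=s-\alpha h, \tag{2.1}$$

where $\mu\ge0$ is required. The *simple transformation* of [8] updates a matrix $A$, in general different from $H$, by

$$A_+=(\eta/b)\,\hat s\hat s^T+\check VA\check V^T,\qquad \check V=I-(\sqrt\mu/b)\,\hat sy^T. \tag{2.2}$$

The *full transformation* requires $h=Hy$, $a=y^THy$ and $\mu>0$. It is

$$A_+=(\hat\varrho/\hat b)\,\hat s\hat s^T+\hat VA\hat V^T,\qquad \hat V=I-(1/\hat b)\,\hat s\hat y^T, \tag{2.3}$$

where

$$\hat b=b/\sqrt\mu,\quad \hat c=\hat s^TB\hat s,\quad \beta=-\alpha\hat b/\hat c,\quad \hat y=y-\beta B\hat s,\quad \hat\varrho=\eta/\sqrt\mu-\alpha\beta .$$

Since $\hat\varrho/\hat b=\eta/b+\alpha^2/\hat c$, both updates equal $U(A;u,v)$ with

$$u=\sqrt\rho\;\frac{\hat s}{\sqrt b},\qquad v=\sqrt{\frac\mu\rho}\;\frac{\hat y}{\sqrt b}. \tag{2.4}$$

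For (2.2) we take $\rho=\eta$ and $\hat y=y$, and for (2.3) we take $\rho=\eta+\alpha^2b/\hat c$.

**Lemma 2.1.** *Let $H\in\mathcal P$ and $b>0$. Then $\hat c>0$ in (2.3), and for both updates $\eta\le\rho\le\eta+(\eta-\sqrt\mu)^2$.*

**Proof.** Only (2.3) needs an argument. The Schwarz inequality and (2.1) give

$$\omega\sqrt{a\hat c}\;\ge\;\omega\,\hat s^Ty=\omega b-(\eta-\sqrt\mu)\,a=b+a\sqrt\mu\;\ge\;\sqrt{ab}.$$

In the last inequality the term $b$ suffices if $a\le b$. If $a>b$, the term $a\sqrt\mu$ suffices, because $a\mu=b+\eta(a-b)\ge b$. Thus $\hat c\ge b/\omega^2>0$, and $\alpha^2b/\hat c\le\alpha^2\omega^2=(\eta-\sqrt\mu)^2$. □

The Schwarz step also occurs in [8, (5.15)], where it leads to a bound containing $\mathrm{Tr}(B)$. The bound above depends on $\eta$ and $\mu$ alone.

## 3 Updates built from the preceding vectors

For $|\sigma|<1$ put $\bar s=s-\sigma\sqrt{b/b_-}\,s_-$, $\bar y=y-\sigma\sqrt{b/b_-}\,y_-$ and $\bar b=\bar s^Ty$. When $\bar b>0$, the second family of [8] is

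$$A_+=(\bar\varrho/\bar b)\,\bar s\bar s^T+\bar VA\bar V^T,\qquad \bar V=I-(1/\bar b)\,\bar s\bar y^T,\qquad \bar\varrho=(1-\sigma^2)\,b/\bar b. \tag{3.1}$$

This is $U(A;u,v)$ with

$$u=\sqrt{1-\sigma^2}\;\frac b{\bar b}\left(\frac s{\sqrt b}-\sigma\frac{s_-}{\sqrt{b_-}}\right),\qquad v=\frac1{\sqrt{1-\sigma^2}}\left(\frac y{\sqrt b}-\sigma\frac{y_-}{\sqrt{b_-}}\right), \tag{3.2}$$

since $uu^T=(\bar\varrho/\bar b)\,\bar s\bar s^T$ and $uv^T=\bar s\bar y^T/\bar b$.

## 4 The limited-memory methods

The four algorithms share the following scheme. In practice the matrices are not formed, but this does not affect the iterates.

*Data:* The memory size $m\ge1$ and the constants $\varepsilon_1,\varepsilon_2$.

*Step 0: Initiation.* Take $x_0\in\mathcal R^N$, $H_0=\tilde H_0=I$ and $k=0$.

*Step 1: Line search.* Stop if $g_k=0$. Otherwise move along $d_k=-H_kg_k$ with a stepsize satisfying (1.1).

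*Step 2: Choice of update.* Select an update $U_k:A\mapsto A_+$ as specified below. Its vectors and coefficients stay fixed afterwards. Unless stated otherwise, $\gamma_k=1$.

*Step 3: LM matrix.* With $\tilde m=\min(k,m-1)$, define

$$\tilde H_{k+1}=(U_k\circ\dots\circ U_{k-\tilde m})\big(\gamma_k(b_k/|y_k|^2)\,I\big).$$

*Step 4: Next iteration.* Unless stated otherwise, $H_{k+1}=\tilde H_{k+1}$. Increase $k$ by one and return to Step 1.

For ease of comparison, the algorithms keep the numbers they have in [8].

**Algorithm 4.2.** Use (2.2) with $h=Hy$ and $a=y^THy$.

**Algorithm 4.3.** Use (2.3).

**Algorithm 4.4.** Put $V=I-sy^T/b$, $p=\tilde HV^Tg_+$ and $\delta=\max(t\,p^Ty,\,b)$. Use (2.2) with

$$h=-\frac{b}{s^Tg}\Big(p+\frac st\Big),\qquad a=-\frac{(\delta+b)\,b}{t\,s^Tg}.$$

Take $\gamma=1/\eta$ if $\eta\le1$, and $\gamma=(\eta+1/\eta)/2$ otherwise. The next direction is $d_+=-(s^Tg_+/b)\,s-\tilde\gamma Vp$, where $\tilde\gamma=(b+\eta\delta)/(b+\delta)$. Equivalently, Step 4 sets

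$$H_+=U\big(\tilde\gamma\tilde H;\ s/\sqrt b,\ y/\sqrt b\big). \tag{4.1}$$

**Algorithm 4.5.** Constants $\bar\sigma,\lambda\in(0,1)$ are given. Choose $\sigma$ with $|\sigma|\le\bar\sigma$. If $\sigma s_-^Ty>\lambda\sqrt{bb_-}$, reduce $|\sigma|$, keeping its sign, until equality holds. Then use (3.1). For $k=0$, take $\sigma=0$ and omit the terms with index $-$.

A particular sign of $\sigma$ is prescribed in [8]; we allow either sign. By construction, Algorithm 4.5 has

$$|\sigma|\le\bar\sigma,\qquad \bar b=b\big(1-\sigma s_-^Ty/\sqrt{bb_-}\big)\ge(1-\lambda)\,b. \tag{4.2}$$

## 5 Global convergence

We begin with the only fact about matrices that the convergence proof still needs. For $K\ge1$, a *$K$-operation* is either a scaling $A\mapsto\gamma A$ with $1/K\le\gamma\le K$, or an update $A\mapsto U(A;u,v)$ with $|u|,|v|\le K$.

**Lemma 5.1.** *If $A\in\mathcal P$, then $U(A;u,v)\in\mathcal P$ for all $u,v\in\mathcal R^N$. Moreover, for each $K\ge1$ and integer $r\ge0$ there is $C\ge1$ such that every matrix obtained from $I$ by at most $r$ successive $K$-operations has its eigenvalues in $[1/C,C]$.*

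**Proof.** (i) The matrix $U(A;u,v)$ is symmetric, and

$$q^TU(A;u,v)\,q=(u^Tq)^2+z^TAz,\qquad z=q-(u^Tq)\,v. \tag{5.1}$$

This is positive unless $u^Tq=0$ and $z=0$, that is, unless $q=0$.

(ii) Let $\mathcal S_r$ be the set of matrices in question. By (i), $\mathcal S_r\subset\mathcal P$. We have $\mathcal S_0=\{I\}$, and $\mathcal S_{r+1}$ is the union of continuous images of $\mathcal S_r\times[1/K,K]$ and $\mathcal S_r\times\{(u,v):|u|,|v|\le K\}$. By induction, $\mathcal S_r$ is compact. Hence the positive continuous function $q^TAq$ has a positive minimum and a finite maximum over $A\in\mathcal S_r$, $|q|=1$. □

The following hypotheses are those of [8], with the interval for $\eta$ written out as inequalities. The constants $\bar\eta>1$ and $\Delta>1$ are fixed.

**Assumption 5.1.** *The function $f$ is twice differentiable and bounded below. At every point, the eigenvalues of its Hessian lie in $[\underline G,\overline G]$, where $0<\underline G\le\overline G<\infty$.*

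**Assumption 5.2** (for Algorithms 4.2–4.4, each with its own $a$ and $\hat s$). *In every iteration,*

$$1/\bar\eta\le\eta\le\bar\eta,\qquad 1/\eta\le1+(\bar\eta-1)\,a/b,\qquad \eta\,(b-a)\le b,\qquad |\hat s|\le\Delta|s|.$$

**Assumption 5.3** (for Algorithm 4.3). *In every iteration, $|\hat y|\le\Delta|y|$.*

**Theorem 5.1.** *Let $f$ satisfy Assumption 5.1. Apply any of Algorithms 4.2–4.5, under Assumption 5.2 for Algorithms 4.2–4.4 and also under Assumption 5.3 for Algorithm 4.3. Then either $g_k=0$ for some $k$, or $\lim_{k\to\infty}|g_k|=0$.*

**Proof.** Suppose that no $g_k$ vanishes. If $H,\tilde H\in\mathcal P$, then $s^Tg<0$ and $b>0$, so $a>0$ wherever it is used. By Lemma 2.1 and (4.2), the new update is defined and has the form (1.3). Thus $H_+,\tilde H_+\in\mathcal P$ by Lemma 5.1, and by induction the iteration is well defined.

(i) *The scaling factors are bounded above and away from zero.* Assumption 5.1 gives $b\ge\underline G|s|^2$ and $|y|\le\overline G|s|$. With $M=\max(1,\overline G)/\sqrt{\underline G}$, it follows that

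$$|s|/\sqrt b\le M,\qquad |y|/\sqrt b\le M. \tag{5.2}$$

Hence $M^{-2}\le b/|y|^2\le|s|^2/b\le M^2$. The factors $\gamma$ and $\tilde\gamma$ of Algorithm 4.4 are convex combinations of $1$, $\eta$ and $1/\eta$, so they lie in $[1/\bar\eta,\bar\eta]$.

(ii) *The vectors $u,v$ are bounded.* For update (4.1), this is (5.2). For the vectors (3.2), it follows from (4.2) and (5.2) that

$$|u|\le 2M/(1-\lambda),\qquad |v|\le 2M/\sqrt{1-\bar\sigma^2}.$$

For the vectors (2.4), Assumption 5.2 gives $0\le\mu/\eta=1+(1/\eta-1)\,b/a\le\bar\eta$. Thus both $\eta$ and $\sqrt\mu$ lie in $[0,\bar\eta]$, and Lemma 2.1 yields $\rho\le\bar\eta+\bar\eta^2$ and $\mu/\rho\le\bar\eta$. Since $|\hat s|\le\Delta|s|$ and $|\hat y|\le\Delta|y|$ (trivially so when $\hat y=y$), we get

$$|u|,\,|v|\le\Delta M\sqrt{\bar\eta+\bar\eta^2}.$$

(iii) *Conclusion.* By (i) and (ii), there is $K$ independent of $k$ such that each $H_k$ comes from $I$ by at most $m+3$ successive $K$-operations. These are one scaling, at most $m$ updates, and possibly the two operations in (4.1). By Lemma 5.1, the eigenvalues of all $H_k$ lie in a fixed interval $[1/C,C]$. Now (1.2) gives

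$$(1-\varepsilon_2)\,t\,g^THg\le b\le\overline G\,t^2|Hg|^2\le\overline GC\,t^2\,g^THg,$$

so $t\ge(1-\varepsilon_2)/(\overline GC)$. The first condition in (1.1) then yields

$$f_k-f_{k+1}\ge\kappa\,|g_k|^2,\qquad \kappa=\varepsilon_1(1-\varepsilon_2)/(\overline GC^2). \tag{5.3}$$

As $f$ is bounded below, $\sum_k|g_k|^2<\infty$, and so $|g_k|\to0$. □

This proves Theorems 5.1–5.4 of [8]. We add two remarks, on which the proof does not depend.

**Remark 5.1** (explicit constants). One may take $C=(1+K)^{4r}$ in Lemma 5.1. Indeed, the pair $(z,u^Tq)$ in (5.1) is the image of $(q,0)$ under the shear $(q,\xi)\mapsto(q,\xi+u^Tq)$ followed by the shear $(q,\xi)\mapsto(q-\xi v,\xi)$. These shears and their inverses have norms at most $1+K$. Therefore

$$(1+K)^{-4}|q|^2\le(u^Tq)^2+|z|^2\le(1+K)^4|q|^2,$$

and by (5.1) one $K$-operation enlarges an admissible $C\ge1$ by a factor of at most $(1+K)^4$.

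Uniform convexity gives $|g_k|^2\ge2\underline G(f_k-f^*)$, where $f^*=\min f$. Under the hypotheses of Theorem 5.1, inequality (5.3) thus implies

$$f_{k+1}-f^*\le(1-2\underline G\kappa)(f_k-f^*),$$

with $\kappa$ explicit and independent of $N$.

**Remark 5.2** (the remaining method). No convergence result is given in [8] for its Algorithm 4.1. That algorithm is the scheme of Section 4 with the update

$$A_+=uu^T+(I-wv^T)A(I-vw^T),\qquad (u,v,w)=(s,y,\tilde s)/\sqrt b,$$

where $\tilde s=\sqrt\eta\,s+(1-\sqrt\eta)(b/a)Hy$, $a=y^THy$ and $\eta\ge0$. The conclusion of Theorem 5.1 holds for it under Assumption 5.1 and the additional safeguard $|\tilde s|\le\Delta|s|$.

To see this, let $A\in\mathcal P$ and note that $u^Tv=1$. If $q^TA_+q=0$, then $q=(w^Tq)v$ and $0=u^Tq=w^Tq$, so $q=0$. Hence $A_+\in\mathcal P$. The triples with $u^Tv=1$ and $|u|,|v|,|w|\le K$ form a compact set, so the proof of Lemma 5.1 remains valid when these updates are admitted as $K$-operations. By (5.2) and the safeguard, $|u|,|v|,|w|\le\Delta M$. Parts (i) and (iii) of the proof of Theorem 5.1 then apply unchanged.
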